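# Efficient Sharing and Existence of Equilibria in Contribution Games with Partial Satisfaction: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Troquard's resource contribution games, the players decide which indivisible bundles to put into a common pool, and a pure Nash equilibrium need not exist. We ask when a rule for sharing the pool can guarantee one. The rule may divide the pooled resources, and it does not see who contributed them. A player first maximizes the fraction of his goal that he obtains, and then prefers to contribute less.

The answer depends on the *supply pattern*, which says who may own the resources used by whom. Users may always own what they use, and every player may have private resources. A *gift cycle* is a cycle of players, each able to supply the next, in which someone supplies a resource that he does not use. Without gift cycles, max-min fair sharing always yields a strong equilibrium, computable in polynomial time. With a gift cycle, no Pareto-efficient rule guarantees a pure Nash equilibrium, and existence is NP-hard under every such rule.

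On games where the players own only what they use, max-min fairness is the only efficient rule that guarantees an equilibrium, treats equal goals equally, and ignores resources that cannot run out. With unrestricted ownership and at most $d\ge2$ users per resource, the supremum of the efficiency factors compatible with guaranteed equilibrium is exactly $1/d$.

## 1 Introduction

A *resource contribution game* (RCG) [15] describes a common that its own users must stock. Each player holds some bundles of resources and has a goal, which he can only meet from the common pool. He wants to meet it while giving as little as possible.

Troquard [15] studies these games with single-minded players and no authority over the pool. Equilibria may then fail to exist. They do exist when the endowments consist of single units and everybody objects to every resource contention, but the only equilibrium may be an empty pool. His conclusions propose three further steps: allowing partial satisfaction, passing the pool through a fair or efficient allocation, and designing mechanisms with good equilibria. We take up these questions together.

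**Sharing the pool.** A sharing rule tells each player what fraction of his goal he receives. Bundles remain indivisible for their owners, but their contents can be divided once pooled. Appealing rules can be unstable.

**Example 1.** Two laboratories share machines of types $A$, $B$ and $C$. The first needs $(2,3,4)$ units and the second needs $(2,3,1)$. The first owns a main bundle $(1,2,2)$ and a spare bundle $(2,0,0)$. The second owns a spare bundle $(0,2,0)$. Suppose that the pool is shared so as to maximize the Nash welfare, the product of the two fractions. Without the main bundle both get nothing, so it is contributed in any equilibrium. The fractions are then:

| | 2 keeps its spare | 2 gives its spare |
|---|---|---|
| **1 keeps its spare** | $(1/4,\,1/4)$ | $(1/4,\,1/4)$ |
| **1 gives its spare** | $(1/3,\,1/3)$ | $(1/4,\,1)$ |

The first laboratory gives its spare exactly when the second does not. The second gives its spare exactly when the first does. There is no pure equilibrium.

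**When a better rule exists.** In Example 1 the rule is at fault, and another rule repairs the game. In other games no efficient rule helps. Our main result, Theorem 1, separates the two situations according to who may supply whom.

The obstacle is a player who gives something that he does not use, and who can be supplied in return, directly or through others. This is the circular giving studied in the theory of generalized exchange [5]. If the supply pattern permits it, existence of an equilibrium is NP-hard under every efficient rule. If not, max-min fairness guarantees an equilibrium that resists even coalitions, whatever the bundles. So on every supply pattern where some efficient rule guarantees a Nash equilibrium, max-min fairness guarantees a strong one.

**Which rule, and at what cost.** Two more theorems complete the picture. Theorem 2 concerns players who own only resources that they use. Among efficient rules that treat equals equally and ignore superfluous resources, only max-min fairness guarantees an equilibrium. No continuity or monotonicity is assumed. Theorem 3 concerns unrestricted ownership, and determines how much waste is needed to guarantee an equilibrium there.

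**Outline.** Section 2 gives the definitions. Section 3 proves the dichotomy, Section 4 the uniqueness theorem, and Section 5 the bound on waste. Section 6 discusses related work and open problems.

## 2 Preliminaries

Vectors are compared coordinatewise. We write $|t|$ for the sum of the coordinates of $t$, $\mathbf 1$ for the all-ones vector, and $t\wedge\lambda$ for $(\min(t_k,\lambda))_k$. The sum of multisets is $\uplus$.

### 2.1 Resource contribution games

A *bundle* is a nonzero vector of natural numbers indexed by a finite set of resource types. A *bag* is a finite multiset of bundles, listed explicitly.

**Definition 1** ([15]). An RCG has players $N=\{1,\dots,n\}$ and, for each player $i$, a bundle $\gamma_i$ (his goal) and a bag $\epsilon_i$ (his endowment). A *profile* $P$ consists of choices $P_i\subseteq\epsilon_i$. Its *pool* $\mathsf{out}(P)$ is the sum of all the chosen bundles.

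A player *uses* the types occurring in his goal, and *owns* those occurring in his endowment. We assume that every type has a user.

### 2.2 Sharing rules and preferences

To a sharing rule, a type appears as a *resource* $(g,y)$. Here $g\in\mathbb N^N\setminus\{0\}$ lists the players' demands for the type, and $y\in\mathbb N$ is its supply in the pool. A *problem* is a finite multiset of resources in which every player uses at least one.

A vector of *levels* $t\in[0,1]^N$ gives $t_i\gamma_i$ to player $i$. It is *feasible* if it satisfies the constraint $g\cdot t\le y$ of every resource. A resource is *exhausted* at $t$ if $g\cdot t=y$, and *slack* if $g\cdot t<y$.

**Definition 2.** A *rule* $F$ assigns a feasible vector $F(Q)$ to every problem $Q$. It is *efficient* if no other feasible vector $t$ satisfies $t\ge F(Q)$.

Equivalently, $F$ is efficient if every player has level $1$ or uses an exhausted resource. When the goals are fixed, we write $F(y)$ for the levels at the pool $y$.

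**Definition 3.** Under a given rule, player $i$ *strictly prefers* $P'$ to $P$ if his level is higher at $P'$, or if it is the same and $P'_i\subsetneq P_i$. A profile is a (pure) *Nash equilibrium* if no player can reach a profile that he strictly prefers by changing his choice. It is a *strong equilibrium* [1] if no nonempty coalition can, by changing its members' choices, reach a profile that all its members strictly prefer.

For levels in $\{0,1\}$, these are the parsimonious preferences of [15].

### 2.3 Max-min fairness

The *max-min rule* $M$ is the classical water-filling procedure [2], applied to fractions of goals. A clock $\lambda$ runs from $0$ to $1$, and every player who is still running has level $\lambda$. A player stops as soon as a resource that he uses is exhausted, or at time $1$.

This rule is efficient. If its result is $t$, the levels at time $\lambda$ are $t\wedge\lambda$. There are at most $n$ stopping times, each solving a linear equation in the earlier ones. Hence $M(Q)$ is rational and computable in polynomial time.

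### 2.4 Supply patterns

**Definition 4.** A *supply pattern* $\Pi$ on $N$ is a set of pairs $(U,O)$ with $\emptyset\ne U\subseteq O\subseteq N$, containing $(\{i\},\{i\})$ for every $i$. An RCG *follows* $\Pi$ if for every type there is $(U,O)\in\Pi$ such that its set of users is $U$ and its owners all lie in $O$.

Any number of types may correspond to the same pair. Quantities and bundling are unrestricted.

**Definition 5.** The *graph* of $\Pi$ has an arc $i\to j$ for each $(U,O)\in\Pi$, $i\in O$ and $j\in U\setminus\{i\}$. This arc is a *gift* if $i\notin U$. A *gift cycle* is a directed cycle containing a gift.

An RCG is *in-kind* if every player uses all the types that he owns. In-kind games follow the pattern consisting of all pairs $(U,U)$, which has no gifts. Example 1 is in-kind, and so are the two running examples of [15].

**Remark 1.** Partial satisfaction matters even for in-kind games. Let two players want one and three units of a single type, and let each own one bundle of two units. If they are single-minded, no profile is contentious in the sense of [15]. Yet the first contributes exactly when the second does not, and the second exactly when the first does.

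## 3 Equilibria and complexity

**Theorem 1.** *Let $\Pi$ be a supply pattern.*

1. *If $\Pi$ has no gift cycle, every RCG following $\Pi$ has a strong equilibrium under $M$, and one can be found in polynomial time.*
2. *If $\Pi$ has a gift cycle, then for every efficient rule $F$, some RCG following $\Pi$ has no Nash equilibrium under $F$. Deciding whether an RCG following $\Pi$ has a Nash equilibrium under $F$ is NP-hard.*

### 3.1 Patterns without gift cycles

We first compare the runs of $M$ on two pools.

**Lemma 1.** *Let $t=M(y)$, $t'=M(y')$, $\lambda\in[0,1]$ and $c=\sum_k\min(t_k,\lambda)\gamma_k$. Suppose that every type on which $y$ and $y'$ differ has a user $k$ with $t_k\ge\lambda$.*

1. *If $y'\ge c$, then $t'\wedge\lambda=t\wedge\lambda$.*
2. *Otherwise there is a type $r$ with $y'_r<y_r$ all of whose users $k$ have $t'_k<\lambda$.*

*Proof.* Call a type *changed* if its two supplies differ. The two runs agree until a changed type is exhausted in one of them. In the run on $y$, the consumption of a changed type $r$ increases strictly on $[0,\lambda]$, up to $c_r\le y_r$. So it is not exhausted before time $\lambda$.

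If $y'\ge c$, it is not exhausted before $\lambda$ in the run on $y'$ either, which gives (1). Otherwise, some changed type has $y'_r<c_r$. The first changed type to be exhausted in the run on $y'$ is then exhausted before $\lambda$. Its supply has decreased, and its users have stopped by that time. ∎

Suppose that $\Pi$ has no gift cycle. Order the strongly connected components of its graph so that arcs between components go forward. Three facts hold in every game following $\Pi$.

- The users of a type lie in a single component. So $M$ operates on each component separately.
- A type used in a component is owned only in that component or in earlier ones.
- If a player owns a type used in his own component, then he uses it. Otherwise a gift would lie on a cycle.

Algorithm 1 starts from full contributions. In each component, the worst-off unsettled player takes back whatever is not needed to run the clock up to his own level.

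**Algorithm 1** (finding a strong equilibrium under $M$).

1. Set $P=(\epsilon_1,\dots,\epsilon_n)$, with all players unsettled.
2. For each component $K$ in order, while $K$ has an unsettled player:
   - compute $t=M(\mathsf{out}(P))$, and choose an unsettled $k\in K$ with least $t_k$;
   - set $c=\sum_{l\in K}\min(t_l,t_k)\gamma_l$;
   - for each bundle $\beta$ of $P_k$ in turn, remove it if $\mathsf{out}(P)-\beta\ge c$;
   - mark $k$ as settled.
3. Return $P$.

**Lemma 2.** *No coalition contained in one component has a deviation from the returned profile that all its members strictly prefer.*

*Proof.* Fix a component $K$, and restrict all vectors to its players and to the types that they use. The other players' contributions of these types do not change once the algorithm reaches $K$.

Number the players of $K$ as $1,\dots,m$ in the order in which they are settled. Let $y^{k-1}$ and $y^k$ be the pools before and after the turn of $k$. Let $\lambda_k=M_k(y^{k-1})$, and let $c^k$ be the vector $c$ of that turn.

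Player $k$ changes only types that he uses, and $y^k\ge c^k$. By Lemma 1,
$$M(y^k)\wedge\lambda_k=M(y^{k-1})\wedge\lambda_k .$$
The unsettled players therefore keep levels of at least $\lambda_k$, and $\lambda_1\le\dots\le\lambda_m$. It follows that the final levels $t=M(y^m)$ satisfy $t\wedge\lambda_k=M(y^{k-1})\wedge\lambda_k$ for every $k$. Moreover,
$$y'\le y^{k-1}\ \text{ and }\ M(y')\wedge\lambda_k=t\wedge\lambda_k\quad\Longrightarrow\quad M_k(y')=\lambda_k. \tag{1}$$
Indeed, either $\lambda_k=1$, or $k$ uses a type $r$ with $y^{k-1}_r=c^k_r$. That type is also exhausted at time $\lambda_k$ in the run on $y'$. In particular, $t_k=\lambda_k$.

Suppose that a coalition $C\subseteq K$ deviates to a profile $P'$, with pool $y'$, that all its members strictly prefer. Let $k=\min C$. Every type on which $y'$ differs from $y^m$ is used by a member of $C$, whose level in $t$ is at least $\lambda_k$. So Lemma 1 applies with $\lambda=\lambda_k$ and $c=c^k$.

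In its second case, the type $r$ has been reduced by some member of $C$. He uses it, so his level falls below $\lambda_k$, and he is worse off. Hence we are in the first case, and $y'\ge c^k$.

Players $1,\dots,k-1$ have not deviated, and all the other players of $K$ contribute everything in $y^{k-1}$. Thus $y'\le y^{k-1}$, and by (1) the level of $k$ is unchanged. So $P'_k\subsetneq P_k$.

Take a bundle $\beta\in P_k\setminus P'_k$. The players after $k$ contribute everything in $y^k$, so $y^k-\beta\ge y'\ge c^k$. The algorithm would then have removed $\beta$, a contradiction. ∎

*Proof of Theorem 1(1).* Algorithm 1 evaluates $M$ once per player and tests each bundle once, so it runs in polynomial time.

Suppose that a coalition $C$ has a profitable deviation from its output, and let $K$ be the first component meeting $C$. The members of $C\setminus K$ own no type used in $K$. The deviation of $C\cap K$ alone is therefore profitable for its members, contradicting Lemma 2. ∎

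**Example 1** (continued). Under $M$, the full pool gives both laboratories the level $2/5$. They consume $(8/5,\,12/5,\,2)$, so no bundle can be removed. Contributing everything is a strong equilibrium.

### 3.2 Patterns with a gift cycle

*Proof of Theorem 1(2).* Take a shortest gift cycle $v_0\to v_1\to\dots\to v_m=v_0$. Let $(U_l,O_l)$ be the pair giving the arc $v_l\to v_{l+1}$, with the numbering chosen so that $v_0\notin U_0$.

No vertex of the cycle other than $v_l$ and $v_{l+1}$ belongs to $U_l$. To see this, let $v_h\in U_l$ with $1\le h\le m$.

- If $h>l+1$, the arc $v_l\to v_h$ gives a shorter gift cycle. When $l=0$, this arc is itself a gift.
- If $h<l$, then $v_h\in O_l$, and the arc $v_h\to v_{l+1}$ gives a shorter gift cycle.

We reduce from 3-SAT. Given a formula $\psi$, create:

- a type for each clause, with users $U_0$;
- a type $r_l$ with users $U_l$, for $1\le l\le m-1$;
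- a type for each variable, used only by $v_0$;
- a type $s_k$ used only by $k$, for each player $k\ne v_0$.

Every user of a type demands one unit of it. Every bundle below contains $n$ units of each type listed in it.

For each literal, $v_0$ owns a bundle with its variable and the clauses that it satisfies. He also owns a *fallback* bundle with $r_{m-1}$ and all the clauses. For $1\le l\le m-1$, player $v_l$ owns a single bundle, with $s_{v_l}$ and $r_l$. The others own nothing. This game follows $\Pi$.

In any pool, each type is either absent or sufficient for all its users. So every efficient rule gives level $1$ to the players whose types are all present, and $0$ to the rest. A profile is therefore a Nash equilibrium exactly when:

- $v_0$ contributes one literal bundle per variable, and contributes the fallback if and only if $v_{m-1}$ does not contribute;
- $v_1$ contributes if and only if all the clause types are present;
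- for $2\le l\le m-1$, player $v_l$ contributes if and only if $v_{l-1}$ does.

If the fallback were contributed, then $v_1,\dots,v_{m-1}$ would all contribute, contradicting the first condition. So in an equilibrium the fallback is withheld, $v_{m-1},\dots,v_1$ all contribute, and the chosen literals satisfy every clause. Conversely, a satisfying assignment yields such a profile. Thus an equilibrium exists if and only if $\psi$ is satisfiable. ∎

**Remark 2.** These games have no contentious profile, so the reduction also applies to the three kinds of preferences of [15]. In particular, the NP-hardness in [15, Theorem 3] already holds for two players.

## 4 RCGs with in-kind endowments

In an in-kind game, the strong equilibria of $M$ serve the worst-off player as well as a planner who could seize all the endowments.

**Proposition 1.** *In an in-kind RCG, let $\mu^*$ be the largest $\mu\le1$ such that the total endowment covers $\mu\sum_i\gamma_i$. In every strong equilibrium under $M$, the least level is $\mu^*$. In particular, if the endowments can meet all the goals, every strong equilibrium meets them all.*

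*Proof.* The least level $\mu$ is at most $\mu^*$. Suppose that $\mu<\mu^*$, and let all the players at level $\mu$ contribute everything. A type that was exhausted at $\mu\mathbf 1$ has all its users, hence all its owners, in this coalition. It now has its full supply and is slack at $\mu\mathbf 1$. The other types were already slack there. So every level rises above $\mu$, and the deviation is profitable. ∎

**Example 2.** In the four-guest cooking party of [15], the goals add up to seven glasses of wine, two portions of rice and two onions. Every guest needs wine, and only four glasses exist. With contention-averse preferences, the only equilibrium is the empty pool. Under $M$, every strong equilibrium gives each guest $4/7$ of his goal.

We now ask which other rules guarantee an equilibrium in these games.

**Definition 6.** A rule *treats equals equally* if players with the same goal get the same level. A resource of a problem is *superfluous* if it is slack at every $t\in\mathbb R_{\ge0}^N$ satisfying the constraints of the other resources. A rule *ignores superfluous resources* if deleting such a resource never changes its result.

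The last property holds for every rule that depends only on the set of feasible levels. The rule $M$ has both properties.

**Theorem 2.** *Fix $N$. Let $F$ be an efficient rule that treats equals equally and ignores superfluous resources. Every in-kind RCG on $N$ has a Nash equilibrium under $F$ if and only if $F=M$.*

One direction follows from Theorem 1. For the other, let $F$ be such a rule, and assume that it guarantees an equilibrium.

A player is *deprived* if he uses a resource with supply $0$. We prove $F(Q)=M(Q)$ by downward induction on the set $Z$ of deprived players of $Q$. Since $M$ gives a positive level to everyone who is not deprived, we may assume:

> **(H)** If the deprived set of a problem strictly contains $Z$, then $F$ gives a positive level to every player who is not deprived in it.

### 4.1 Two necessary conditions

A nonempty multiset of resources is *full* if each of them has a positive supply and is used by all the players. Write $X\prec X'$ if $X$ is full and every resource of $X'$ is slack at every $t\ge0$ satisfying the constraints of $X$. This relation is transitive. In the presence of $X$, the resources of $X'$ are superfluous.

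**Lemma 3.** *Let $X_0\prec X_1\prec X_2$, and let $E\uplus X_2$ be a problem with deprived set $Z$. Put $t^h=F(E\uplus X_h)$. Let $i\ne j$ satisfy $t^0_i<t^1_i$ and $t^1_j<t^2_j$. Assume that*

> $(\ast)$ *every resource of $E\uplus X_2$ with a positive supply and a user outside $Z$ is used by $i$ or by a player $k$ with $t^0_k>0$.*

*Then both of the following hold:*

- (a) $t^2_i>t^0_i$;
- (b) $t^2_i>t^1_i$ *or* $t^1_j>t^0_j$.

*Proof.* Suppose that one of the two statements fails, and fix it. We build an in-kind game without equilibrium. Optional bundles will produce a cycle as in Example 1. The rest of the construction forces the players to supply the resources on which this cycle takes place.

*Suppliers.* A resource with a positive supply and all its users in $Z$ is superfluous, so we delete these from $E$ and $X_2$. Let $W$ consist of $i$ and the players with $t^0_k>0$, ordered with $i$ first. It is disjoint from $Z$. Using $(\ast)$, assign each resource of $E\uplus X_2$ with a positive supply to its first user in $W$. A *supplier* is a player to whom something is assigned. Player $i$ is one, because he uses a resource of $E\uplus X_2$ and is not deprived.

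*Types.* The game has a type for each resource of $E$, $X_0$, $X_1$ and $X_2$, with the same demands. In case (b), it also has a second copy of the types of $X_1$. There is a *key* type with demands $\mathbf 1$. For every supplier $k\ne i$ there is a *lock* type with demands $L\mathbf 1$, where the integer $L$ exceeds all the demands in $X_0$ and $X_1$.

The vectors $t\ge 0$ satisfying the constraints of $E\uplus X_2$ form a bounded set. Choose an integer $H$ exceeding $g\cdot t$ for all these $t$ and all the demand vectors $g$ of the game. To *lift* a type is to add $H$ units of it.

*Bundles.* Each supplier has a *base* bundle containing the supplies of the resources assigned to him. The base of a supplier $k\ne i$ also lifts his lock. The base of $i$ also contains the supplies of $X_0$ and of each copy of $X_1$, one unit of each lock, and $H$ units of the key.

Players $i$ and $j$ each have an *optional* bundle. In case (a), that of $i$ lifts $X_0$, and that of $j$ lifts $X_1$. In case (b), both lift $X_0$, and each lifts a different copy of $X_1$. The game is in-kind.

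Suppose that $P$ is a Nash equilibrium.

*Player $i$ contributes his base.* Otherwise the key is absent and all levels are $0$, so by parsimony $P$ is empty. Let $i$ contribute both his bundles. He is then not deprived. If he is the only supplier, he gets $t^1_i>0$, as computed in the last step below. Otherwise the other suppliers are deprived, and he gets a positive level by (H). Either way he gains.

*Every supplier contributes his base.* Otherwise let $k$ be the first who does not. His level is $0$, and his lock imposes $|t|\le1/L$. The types of $X_0$ and $X_1$ are then superfluous, lifted or not. So the optional bundles have no effect, and by parsimony neither is contributed.

If $k$ adds his base, he is no longer deprived. If no other base is missing, he gets $t^0_k>0$. If another is missing, he gets a positive level by (H). Either way he gains.

*The optional bundles cycle.* When all the bases are present, the key, the locks and all lifted types are superfluous by the choice of $H$. After deleting them and using $X_0\prec X_1\prec X_2$, we find the following levels.

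| Optional bundles contributed | none | $i$ only | both | $j$ only |
|---|---|---|---|---|
| case (a) | $t^0$ | $t^1$ | $t^2$ | $t^0$ |
| case (b) | $t^0$ | $t^1$ | $t^2$ | $t^1$ |

From the first column, $i$ gains by contributing. From the second, $j$ gains by contributing. Because the chosen statement fails, $i$ can withdraw without loss from the third, and $j$ from the fourth. So $P$ is not an equilibrium. ∎

### 4.2 Following the run of max-min fairness

Fix a problem $Q$ with deprived set $Z$. A *stage* of the run of $M$ on $Q$ is time $0$ or a time at which a player stops. At a stage $\ell$, let $p$ be the vector of current levels, and $E$ the multiset of resources of $Q$ exhausted at $p$.

A multiset $X$ of resources is *admissible* if they are all slack at $p$ and $E\uplus X$ is a problem. This problem has deprived set $Z$. Write $f(X)=F(E\uplus X)$. The stage is *secure* if $f(X)\ge p$ for every admissible $X$.

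In Lemmas 4 and 5 we fix a secure stage at which the set $R$ of running players is nonempty. Let $\pi(\lambda)$ be $p$ with the coordinates in $R$ replaced by $\lambda$. We use three observations.

- If $k\notin R$, then $f_k(X)=p_k$, since $k$ uses a resource exhausted at $p$.
- By efficiency, $f(X)$ exhausts a resource of $X$ or equals $\pi(1)$.
- Each resource of $E$ with a positive supply has a user with $p_k>0$. So $(\ast)$ holds whenever $X_0$ is admissible and $X_2$ is full.

For a positive rational $s=a/b$ in lowest terms, let $sX$ be obtained by replacing each $(g,y)\in X$ with $(bg,ay)$. If $X$ is full and $s<s'$, then $sX\prec s'X$.

**Lemma 4.** *If $X\prec X'$ are both full and admissible, then $f(X)\le f(X')$.*

*Proof.* Put $w=f(X')$ and $s_*=\max_{(g,y)\in X}g\cdot p/y<1$. Define $u(s)=f(sX)$ for rational $s\in(s_*,1]$, and $u(s_*)=p$. Let $Y$ be the largest supply in $X$. For $s_0<s_1$ we have
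$$u(s_0)\le u(s_1)\quad\Longrightarrow\quad u_k(s_1)-u_k(s_0)\le Y(s_1-s_0)\ \text{ for all }k. \tag{2}$$
Indeed, if $u(s_0)=\pi(1)$, the two vectors are equal. Otherwise some $(g,y)\in X$ has $g\cdot u(s_0)=s_0y$, while $g\cdot u(s_1)\le s_1y$ and $g\ge\mathbf 1$.

Let $T_k$ be the set of rational $s\in(s_*,1]$ with $u_k(s)>w_k$. Suppose that some $T_k$ is nonempty, and choose $i$ with the least infimum $\sigma=\inf T_i$.

First, $u_i$ is non-increasing on $T_i$. Suppose that $s<s'$ lie in $T_i$ and $u_i(s)<u_i(s')$. The vector $u(s')$ is feasible for $E\uplus X'$ and exceeds $w$ at $i$. By efficiency, some $j\ne i$ has $w_j>u_j(s')$. Lemma 3(a), applied to $sX\prec s'X\prec X'$, gives $w_i>u_i(s)$. This contradicts $s\in T_i$.

Now fix $\hat s\in T_i$ and put $\delta=u_i(\hat s)-w_i>0$. Choose $s_1\in T_i$ with $s_1\le\hat s$ and $s_1<\sigma+\delta/(2Y)$. If $\sigma=s_*$, let $s_0=s_*$. Otherwise choose a rational $s_0\in(s_*,\sigma)$ with $s_0>\sigma-\delta/(2Y)$. In both cases $u(s_0)\le w$, so
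$$u_i(s_1)-u_i(s_0)\ \ge\ \delta\ >\ Y(s_1-s_0).$$
By (2), some $j\ne i$ has $u_j(s_1)<u_j(s_0)\le w_j$. Since $u(s_1)\ge p$, this excludes $s_0=s_*$.

Along $s_0X\prec s_1X\prec X'$, player $i$ thus gains and then loses, while $j$ loses and then gains. This contradicts Lemma 3(b). So every $T_k$ is empty, and $f(X)=u(1)\le w$. ∎

**Lemma 5.** *Let $\ell<\lambda\le1$. If $X$ is admissible and $\pi(\lambda)$ satisfies its constraints, then $f(X)\ge\pi(\lambda)$.*

*Proof.* For rational $\mu\in(\ell,1)$, write $|\pi(\mu)|=a/b$ and let $D_\mu=\{(b\mathbf 1,a)\}$. The players of $R$ have identical goals in $E\uplus D_\mu$. Equal treatment and efficiency give $f(D_\mu)=\pi(\mu)$.

Note also that all the resources of $X$ are slack at $\pi(\nu)$ when $\ell\le\nu<\lambda$.

*Suppose first that $X$ is full.* Take rationals $\ell<\mu<\nu<\lambda$, and a rational $s<1$ such that $sX$ is still slack at $\pi(\nu)$. The multiset $V=sX\uplus D_\mu$ is admissible, with $V\prec X$ and $V\prec D_\nu$. Lemma 4 gives
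$$f(V)\le f(X)\qquad\text{and}\qquad f(V)\le\pi(\nu).$$
So $sX$ is slack at $f(V)$, and efficiency forces $|f(V)|=|\pi(\mu)|$. Each coordinate of $f(V)$ is therefore within $n(\nu-\mu)$ of that of $\pi(\nu)$. Letting $\mu$ and $\nu$ tend to $\lambda$ gives $f(X)\ge\pi(\lambda)$.

*Now let $X$ be arbitrary.* Put $w=f(X)$ and suppose that $w_i<\lambda$ for some $i\in R$. Since $w_i\ge\ell$, we can take rationals with $\ell\le w_i<\mu<\nu<\lambda$.

Obtain $X^\sharp$ by replacing each $(g,y)\in X$ with $(\kappa g+\mathbf 1,\kappa y)$. Then $X^\sharp\prec X$, and for a large integer $\kappa$ it is slack at $\pi(\nu)$. Take a rational $s<1$ such that $sX^\sharp$ is also slack there, and set
$$X_0=sX^\sharp\uplus D_\mu,\qquad X_1=X^\sharp\uplus D_\nu .$$
We have $X_0\prec X_1\prec X$. The full case, together with the constraints of $D_\mu$ and $D_\nu$, gives $f(X_0)=\pi(\mu)$ and $f(X_1)=\pi(\nu)$.

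The vector $\pi(\nu)$ is feasible for $E\uplus X$ and exceeds $w$ at $i$. By efficiency, some $j\ne i$ has $w_j>\pi_j(\nu)$. Condition $(\ast)$ holds because $\pi(\mu)$ is positive outside $Z$. Lemma 3(a) gives $w_i>\mu$, a contradiction. ∎

*Proof of Theorem 2.* Stage $0$ is secure, since $p=0$. Consider a secure stage and the next one, with levels $p'=\pi(\ell')$ and exhausted resources $E'\supseteq E$. If $X$ is admissible at the new stage, then $(E'\setminus E)\uplus X$ is admissible at the old one, and $p'$ satisfies its constraints. Lemma 5 gives $F(E'\uplus X)\ge p'$. So every stage is secure.

At the last stage $p=M(Q)$, and taking $X=Q\setminus E$ gives $F(Q)\ge M(Q)$. Since $M$ is efficient, $F(Q)=M(Q)$. This completes the induction. ∎

**Corollary 1.** *Each of the following rules leaves some two-player in-kind RCG without a Nash equilibrium: maximum Nash welfare, dominant resource fairness [6], and every efficient envy-free rule that ignores superfluous resources.*

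Here the first two rules are applied to the players who are not deprived. Dominant resource fairness is water-filling that equalizes $t_i\max_r\gamma_i(r)/y_r$, over the types $r$ used by $i$, with levels capped at $1$. A rule is envy-free if nobody would reach a higher level with another player's share.

*Proof.* All these rules satisfy the hypotheses of Theorem 2. For dominant resource fairness, note that a superfluous resource never attains the maximum and is never exhausted.

Consider a single resource with demands $(1,2)$ and supply $1$. The first two rules return $(1/2,1/4)$. The rule $M$ returns $(1/3,1/3)$, where player 1 envies player 2. So none of these rules is $M$. ∎

## 5 Rules that waste resources

With a gift cycle, an equilibrium can only be guaranteed by giving up efficiency. We determine how much must be given up when ownership is unrestricted. No fairness or independence property is assumed in this section.

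**Definition 7.** A rule is *$\alpha$-efficient* on $Q$ if $F(Q)\ge\alpha t$ for every feasible $t\ge F(Q)$.

For $\alpha=1$, this is efficiency.

**Theorem 3.** *Let $d\ge2$.*

1. *For every $0<\alpha<1/d$, some rule guarantees a strong equilibrium in every RCG, and is $\alpha$-efficient on all problems with at most $d$ users per resource.*
2. *If $\alpha>1/d$, every $\alpha$-efficient rule on $d$ players leaves some RCG without a Nash equilibrium.*

*Proof.* (1) Let $\eta=1-\alpha d$, and let $d_r$ be the number of users of type $r$. Define
$$F_i(y)=\Big(1-\frac{\eta}{1+|y|}\Big)\,\min\Big(1,\ \min_{r:\gamma_i(r)>0}\frac{y_r}{d_r\,\gamma_i(r)}\Big).$$
Each user of $r$ takes at most $y_r/d_r$, so this is feasible. If all $d_r\le d$, each player gets at least $\alpha$ times the level that the whole pool would give him. A positive level strictly decreases when any bundle leaves the pool.

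Call a set of players *self-supporting* if every type used by a member is owned by a member. These sets are closed under union, so there is a largest one, $S$. Let the players of $S$ contribute everything, and the others nothing. Everyone in $S$ has a positive level.

Suppose that a coalition $C$ has a profitable deviation. Each member has a positive level afterwards, since anyone at level $0$ before was contributing nothing. So $S\cup C$ is self-supporting, and $C\subseteq S$. But the players of $S$ can only withdraw bundles, which lowers all their levels. Hence the profile is a strong equilibrium.

(2) Choose an integer $m\ge2$ with $\alpha(m-1)/m\ge1/d$. Each player $k$ wants $m$ units of a common type $A$, and one unit each of two types $B_k$ and $B'_k$. Let the pool $y$ contain $m$ units of $A$ and two units of every other type.

Put $t=F(y)$. Then $|t|\le1$, and $t\ne0$ by $\alpha$-efficiency. Take $j$ with the largest level and $i\ne j$ with the smallest. Thus $t_j>0$ and $t_i\le1/d$.

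Give $i$ a single bundle $\beta$, with one unit each of $A$, $B_i$ and $B'_i$, and two units of $B_k$ for each $k\ne i$. Give $j$ the single bundle $\beta'=y-\beta$. The others own nothing.

From either bundle alone, only $i$ can obtain a positive level. So $\alpha$-efficiency gives
$$F_i(\beta)>0,\qquad F_i(\beta')\ge\alpha\,\frac{m-1}{m}\ge t_i,\qquad F_j(\beta)=F_j(\beta')=0<t_j .$$
Player $i$ therefore wants to contribute exactly when $j$ does not, and $j$ exactly when $i$ does. ∎

## 6 Conclusions

In RCGs with partial satisfaction, efficient sharing is compatible with guaranteed equilibrium exactly on the supply patterns without gift cycles. The results are summarized below.

| Class of RCGs | Efficient rules | Further result |
|---|---|---|
| Pattern without gift cycle | $M$ guarantees a strong equilibrium | Polynomial-time construction (Th. 1) |
| Pattern with a gift cycle | None guarantees a Nash equilibrium | Existence is NP-hard under each (Th. 1) |
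| In-kind | Only $M$ guarantees one, among rules with the two properties of Def. 6 (Th. 2) | Its strong equilibria maximize the least level (Prop. 1) |
| Unrestricted, at most $d\ge2$ users per type | None guarantees a Nash equilibrium | The efficiency threshold is $1/d$ (Th. 3) |

**Related work.** The games, the parsimonious preferences and the questions come from Troquard [15]. A footnote there suggests searching for equilibria downwards from the full endowments, as Algorithm 1 does. Our reduction builds on his two-player game without equilibrium and on his bundling of clauses with literals.

The closest existence result is that of Harks, Hoefer, Schewior and Skopalik [8], who prove that routing games with progressive filling have strong equilibria. Their players choose routes through fixed capacities. Ours choose the capacities themselves, and withdraw whatever does not benefit them. The idea of settling the worst-off players first appears in their dual greedy algorithm, and a similar ordering underlies serial cost sharing [13].

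Characterizing rules by the existence of equilibria goes back to Chen, Roughgarden and Valiant [3] and to Gopalakrishnan, Marden and Wierman [7]. In their cost sharing games, the answers are variants of the Shapley value.

Egalitarian solutions have classical characterizations by monotonicity axioms, in bargaining [4, 10] and for Leontief preferences [12]. The comparison with a smaller problem in Lemma 5 adapts Kalai's argument [10]. The link between monotonicity and the incentive to withhold is also known [11, 14]. Theorem 2 does not require full contribution to be an equilibrium. It only requires that some equilibrium exist, and Lemma 4 derives the needed monotonicity from that. The role of waste in Theorem 3 recalls Holmström's budget breaking in teams [9].

**Open problems and future work.** Our negative results use bundles that mix several types. We do not know whether an efficient rule can guarantee equilibria for all endowments made of single units. Theorem 3 is tight for unrestricted ownership, but the best efficiency factor for a given pattern with a gift cycle remains to be found. It is also open whether, under $M$ and without gift cycles, profitable deviations can lead to an equilibrium from every profile.
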